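\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{note}[theorem]{Note}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\leqm}{\leq_{\times}}
\newcommand{\eqm}{=_{\times}}
\newcommand{\gtm}{>_{\times}}
\newcommand{\KU}{\mathit{KU}}
\newcommand{\Lch}{L_{\mathit{Church}}}
\newcommand{\Lcard}{L_{\mathit{card}}}
\newcommand{\Lalt}{L_{\mathit{alt}}}
\newcommand{\Lidx}{L_{\mathit{index}}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cY}{\mathcal{Y}}
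\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{Kolmogorov Complexity\\ and\\ Group Theoretical Representations of Integers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
{\footnotesize\tableofcontents}

\begin{abstract}
We study three classical semantics of integers (iteration, cardinal, index) with finite presentations of groups in the role of programs. The cardinal $n$ is represented by the symmetric group $S_n$. Our main result places the size of the shortest presentation of $S_n$, and that of $A_n$, between the unambiguous Kolmogorov complexities of $n$ with time bounds $n^C$ and $n^\varepsilon$. This holds up to constant factors, for two absolute constants $0<\varepsilon<C$. The upper bound is never worse than the known bound $O(\log n)$, and it can be smaller by more than any computable function. Thus finite groups, and even finite simple groups, reach busy beaver orders as a function of the length of their presentations. The same estimates hold for integers given as indexes of subgroups, with an error $O(\log\log n)$ in the lower bound. Iteration gives the usual Kolmogorov complexity up to a constant factor. So iteration is the most concise of the three semantics here, whereas Ferbus-Zanda and Grigorieff found it to be the least concise for machine effectivizations.
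\end{abstract}

\section{Introduction}

\begin{notation}
For functions $f,g$ on $\N$, we write $f\leqm g$ if there is a constant $c$ such that $f(n)\leq c\,g(n)$ for all large $n$. We write $f\eqm g$ if $f\leqm g\leqm f$, and $g\gtm f$ if $f\leqm g$ but not $g\leqm f$. Plain Kolmogorov complexity is denoted $K$. Logarithms are in base $2$, permutations act on the left, and $[g,h]=ghg^{-1}h^{-1}$.
\end{notation}

\begin{definition}
The \emph{length} of a finite group presentation is the number $g$ of its generators plus the total length of its relators, written without exponents. If further words come with the presentation, their lengths are added. The \emph{size} is the length multiplied by $\lceil\log(2g+2)\rceil$. A presentation of size $k$ can be written with $O(k)$ bits.
\end{definition}

\subsection{Kolmogorov complexity and presentations of groups}

Ferbus-Zanda and Grigorieff \cite{FG} compare semantics of integers by attaching a Kolmogorov complexity to each of them. They consider Church iterators, Russell cardinals and indexes of equivalence relations. These are made effective by computable functionals and recursively enumerable sets. The three complexities are identified with known ones, and they decrease strictly in this order, starting from $K$.

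In such an effectivization, a universal machine is part of the definition. One may ask what complexity a semantics has when no machine is supplied. Each of the three has a counterpart in group theory, and groups have their own finite descriptions.

\begin{itemize}
\item To say that $v=u^n$ in a group is to say that $v$ is the $n$-th iterate of $u$ in every action of the group.
\item Russell's number $n$ is the class of all sets with $n$ elements. Together with their bijections, these sets form a connected groupoid, which is determined up to equivalence by the group $S_n$.
\item The index of a subgroup is that of its coset equivalence relation.
\end{itemize}

\begin{definition}\label{def:L}$\ $\\
{\bf 1.} $\Lch(n)$ is the least size of a presentation with two words $u,v$ such that $n$ is the only integer for which $v=u^n$ in the group.\\
{\bf 2.} $\Lcard(n)$ and $\Lalt(n)$ are the least sizes of presentations of $S_n$ and of $A_n$.\\
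{\bf 3.} $\Lidx(n)$ is the least size of a presentation with finitely many words which generate a subgroup of index $n$.
\end{definition}

The last three functions turn out to be governed by a \emph{time bounded} complexity. Let $\KU^s(n)$ be the least length of a program which accepts exactly one pair (integer, witness), this integer being $n$, and which accepts it within $n^s$ steps (cf. Def.~\ref{def:KU}). A program which prints $n$ fast enough is a particular case.

\begin{theorem}[Main result]\label{thm:A}
There are constants $0<\varepsilon<C$ such that
\begin{gather*}
\KU^C\ \leqm\ \Lalt\ \leqm\ \Lcard\ \leqm\ \KU^\varepsilon,\\
\KU^C\ \leqm\ \Lidx+\log\log,\qquad \Lidx\ \leqm\ \KU^\varepsilon,\\
\Lch\ \eqm\ K.
\end{gather*}
The upper bounds by $\KU^\varepsilon$ are attained with a bounded number of generators and relators.
\end{theorem}

The parts of this statement are Thms.~\ref{thm:upper}, \ref{thm:lower}, \ref{thm:index} and \ref{thm:church}. Almost all the work goes into the upper bound for $\Lcard$. A first consequence is that iteration moves to the other end of the hierarchy of \cite{FG}.

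\begin{theorem}\label{thm:B}
$\ \log\gtm\Lcard\gtm\Lch\ $ and $\ \log\gtm\Lidx\gtm\Lch$.
\end{theorem}

\subsection{Kolmogorov complexity and the order of finite groups}

Guralnick, Kantor, Kassabov and Lubotzky, 2008 \cite{GKKL}, proved that $S_n$ and $A_n$ have presentations of length $O(\log n)$ with boundedly many generators and relators. Bray, Conder, Leedham-Green and O'Brien, 2011 \cite{BCLO}, independently obtained this bound with exponents written in binary. By counting, it is optimal for most $n$.

Thm.~\ref{thm:A} contains this bound and describes, up to a polynomial change of the time limit, the integers for which one can do better. For instance, the symmetric groups of degree $2^j$, of degree $j!$, or of degree a tower of $j$ twos have presentations of length $O(\log j)$. The extreme case is given by the busy beaver function $B(k)=\max\{n:K(n)\leq k\}$.

\begin{theorem}\label{thm:C}
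There is a constant $c$ such that, for all large $k$,\\
{\bf 1.} some alternating group of degree at least $B(k)$ has a presentation of length at most $ck$ with at most $c$ generators and relators,\\
{\bf 2.} every finite group with a presentation of size at most $k$ has order at most $B(ck)$.
\end{theorem}

This answers a question of Shipman, 2021 \cite{Shipman}, who asked whether the order of the largest finite group with a presentation of given length has busy beaver growth. Noncomputable growth was known for Betti numbers of finitely presented groups (Nabutovsky and Weinberger, 2007 \cite{NW}) and for finite graphs defined by first order sentences (Pikhurko, Spencer and Verbitsky, 2006 \cite{PSV}). For the smallest nontrivial finite \emph{quotient}, and the smallest alternating quotient, it follows from the undecidability results of \cite{BW,BELS}. Here the presented group itself has to be finite and simple.

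\subsection{Road map of the paper}

\S\ref{s:KU} defines the unambiguous complexities.\\
\S\ref{s:St} gives the tool with which we compute in a ring inside a group.\\
\S\ref{s:ring} turns a program into ring identities which force an element to have finite order.\\
\S\ref{s:col} turns the same program into a colouring of a torus which is determined by its local patterns.\\
\S\ref{s:card} combines the two to present $S_n$, and proves the lower bound.\\
\S\ref{s:other} treats indexes and iteration, and deduces Thms.~\ref{thm:B} and \ref{thm:C}.

\section{Unambiguous Kolmogorov complexity}\label{s:KU}

Fix a deterministic machine $U$ whose inputs are a binary word $p$, an integer $m$ in binary and a binary word $w$. We assume that $U$ reads $m$ and $w$ entirely before it accepts. We also assume that it is universal: for every machine $V$ there is a word $e$ such that $U(ep,m,w)$ simulates $V(p,m,w)$ with polynomial overhead.

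\begin{definition}\label{def:KU}
A program $p$ \emph{singles out} $n$ if $U$ accepts $(p,m,w)$ for exactly one pair $(m,w)$, and $m=n$ for this pair. It does so \emph{in time} $t$ if this computation takes at most $t$ steps. For $s>0$, $\KU^s(n)$ is the least length of a program which singles out $n$ in time $n^s$.
\end{definition}

This is the version with a unique witness of nondeterministic distinguishing complexity \cite{BFL}. Clearly $\KU^s(n)$ does not increase with $s$. For each $s$ and all large $n$,
\begin{equation}\label{eq:KU}
K(n)-O(1)\ \leq\ \KU^s(n)\ \leq\ \log n+O(1).
\end{equation}

\section{Steinberg families}\label{s:St}

All rings are associative $\F$-algebras with unit. Matrix indices range over $\{1,\dots,6\}$.

\begin{definition}
A \emph{Steinberg family} over a ring $R$ in a group $\Gamma$ consists of elements $x_{ij}(u)\in\Gamma$, for $i\neq j$ and $u\in R$, such that
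\begin{enumerate}
\item[(S1)] $x_{ij}(u)x_{ij}(v)=x_{ij}(u+v)$,
\item[(S2)] $[x_{ij}(u),x_{kl}(v)]=1$ if $j\neq k$ and $i\neq l$,
\item[(S3)] $[x_{ij}(u),x_{jk}(v)]=x_{ik}(uv)$ if $i,j,k$ are distinct.
\end{enumerate}
\end{definition}

\begin{remark}\label{rk:St}$\ $\\
{\bf 1.} By (S3), the set $\{u:x_{ij}(u)=1\}$ does not depend on $i,j$ and is a two-sided ideal. We call it the \emph{kernel} of the family.\\
{\bf 2.} A word in the $x_{ij}(\cdot)$ and $x_{ji}(\cdot)$ determines a product $g$ of elementary $2\times2$ matrices. Let $k\neq i,j$. By (S2) and (S3), conjugation by this word acts on the elements $x_{ik}(u)x_{jk}(v)$ as $g$ acts on columns, and on the elements $x_{ki}(u)x_{kj}(v)$ as $g^{-1}$ acts on rows. For a unit $u$, set
$$w_{ij}(u)=x_{ij}(u)x_{ji}(u^{-1})x_{ij}(u),\qquad \delta_{ij}(u)=w_{ij}(u)w_{ij}(1).$$
The matrix of $\delta_{ij}(u)$ is $\mathrm{diag}(u,u^{-1})$.
\end{remark}

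The next lemma is a form of the finite presentation theorem of Krsti\'c and McCool, 1999 \cite{KM}. We need it for infinite alphabets too, so we give a proof.

\begin{lemma}[The extension lemma]\label{l:ext}
Let $Y$ be a set. Suppose that elements $x_{ij}(u)\in\Gamma$ of square $1$ are given for all words $u$ over $Y$ of length at most $2$, and that (S2), (S3) hold whenever $|u|+|v|\leq2$. Then these elements extend to a Steinberg family over the free algebra $\F\langle Y\rangle$.
\end{lemma}

\begin{proof}
Suppose that $x_{ij}(u)$ is defined for $|u|\leq m$, where $m\geq2$, and that (S3) holds for $|u|+|v|\leq m$.

A. {\em (S2) holds for all the elements defined so far.} Argue by induction on $|u|+|v|$. If, say, $u=u'u''$ with nonempty factors, take $h\notin\{i,j,k,l\}$. Then $x_{ij}(u)=[x_{ih}(u'),x_{hj}(u'')]$, and both entries commute with $x_{kl}(v)$.

B. {\em Associativity.} Let $i,h,j,k$ be distinct and set $a=x_{ih}(u)$, $b=x_{hj}(z)$, $c=x_{jk}(v)$. Assume that $P=[a,b]$ equals $x_{ij}(uz)$ and that $Q=[b,c]$ equals $x_{hk}(zv)$. By A, $a$ commutes with $c$, and $Q$ commutes with $P$ and $c$. Hence $aQa^{-1}=[Pb,c]=PQcP^{-1}c^{-1}=[P,c]\,Q$, that is,
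\begin{equation}\label{eq:assoc}
[x_{ih}(u),x_{hk}(zv)]=[x_{ij}(uz),x_{jk}(v)].
\end{equation}

C. Let $|w|=m+1$. Apply (\ref{eq:assoc}) to the factorizations $w=uzv$ with $u,v$ nonempty. It shows that $[x_{ij}(w'),x_{jk}(w'')]$ is the same for all $j\neq i,k$ and all factorizations $w=w'w''$ into nonempty words. Call this element $x_{ik}(w)$. The argument of A now covers the new elements. Applying B with $u$ or $v$ empty, and the other two factors nonempty, gives the remaining cases of (S3) in total length $m+1$. The new elements have square $1$, being commutators of elements of square $1$ which commute with both their entries.

Finally, extend $x_{ij}$ additively. The commutators in (S3) commute with all $x_{ij}(\cdot)$ and $x_{jk}(\cdot)$, so (S3) extends by bilinearity.
\end{proof}

\section{From programs to ring identities}\label{s:ring}

The identities below have matrix solutions of every odd dimension from $5$ to $n$. Yet they force $\rho$ to have finite order in every ring. This is what will make our groups finite.

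\begin{proposition}\label{p:ring}
There are a finite alphabet $\cY$ containing $f,Z,\rho^{\pm1},Y_0^{\pm1},Y_1^{\pm1},Y_2^{\pm1}$, a finite set $\cE$ of identities in $\F\langle\cY\rangle$ and, for every odd $r\geq5$, an interpretation of $\cY$ by endomorphisms of $V_r=\F^r$, with the following properties.\\
{\bf 1.} The interpretation satisfies $\cE$ and is computable in time polynomial in $r$. The letter $\rho$ is the cyclic shift of the basis.\\
{\bf 2.} If $p$ singles out $n$, there is a word $Y_p$ in $Y_0,Y_1,Y_2$, of length $O(|p|+1)$, such that
\begin{enumerate}
\item[i.] $fY_pZ=0$ on $V_r$ for all odd $r$ with $5\leq r\leq n$,
\item[ii.] $\rho$ has finite order in every ring in which $\cE$ and $fY_pZ=0$ hold.
\end{enumerate}
\end{proposition}

\begin{proof}
The alphabet $\cY$ names the operators introduced in A and B. The set $\cE$ consists of their defining formulas in terms of one another, the identities (\ref{eq:E1})--(\ref{eq:E4}), and those saying that $\rho^{-1},Y_i^{-1}$ are inverse to $\rho,Y_i$.

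\medskip
A. {\em Shifts.} Let $v_0,\dots,v_{r-1}$ be the basis. Set $\rho v_j=v_{j+1}$ and $Dv_j=v_{2j}$, with indices modulo $r$. Let $e$ and $P$ be the coordinate projections on $v_0$ and on the $v_j$ with $j$ even. Let $s=(1+e)\rho$, the shift which kills $v_{r-1}$. As $r$ is odd,
\begin{equation}\label{eq:E1}
e^2=Pe=De=eD=e,\quad Ps=s(1+P),\quad e\rho P=e\rho,\quad D\rho=\rho^2D.
\end{equation}
Number the words over $\{\#,0,1\}$ bijectively: the empty word has number $0$, and $\nu(\alpha w)=3\nu(w)+1$, $3\nu(w)+2$, $3\nu(w)+3$ for $\alpha=\#,0,1$ respectively. Longer words get larger numbers. Write $v_w$ for $v_{\nu(w)}$, and set $v_w=0$ if $\nu(w)\geq r$. Define $b_\alpha v_w=v_{\alpha w}$, and let $b_\alpha^*$ be the transpose of $b_\alpha$. Let $\ell$ be greatest such that all words of length $\ell$ have number less than $r$. Let $J$ be the projection on the $v_w$ with $|w|\leq\ell$. Then
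\begin{equation}\label{eq:E2}
\begin{gathered}
1=e+\textstyle\sum_\alpha b_\alpha b_\alpha^*,\qquad b_0=sb_\#,\qquad b_1=s^2b_\#,\\
b_\#s=s^3b_\#,\qquad b_\#e=se,\qquad b_\#=b_\#J.
\end{gathered}
\end{equation}
Set $\tilde b_\alpha=Jb_\alpha$. For a word $w$, denote by $b_w$ and $\tilde b_w$ the corresponding products.

\medskip
B. {\em Transducers.} Let $F$ be a length preserving partial map $\{0,1\}^*\to\{\#,0,1\}^*$ whose graph is recognized by a deterministic finite automaton reading both words in parallel. For a state $a$, a binary word $c$ and $|c\#w|\leq\ell$, let $F_av_{c\#w}$ be the sum of the $v_{c'\#w}$ such that $(c,c')$ is accepted from $a$. Let $F_a$ kill the other basis vectors. Then, for $\alpha\in\{0,1\}$,
\begin{equation}\label{eq:E3}
F_a\tilde b_\alpha=\sum_\beta\tilde b_\beta F_{a\cdot(\alpha,\beta)},\qquad
F_a\tilde b_\#=\begin{cases}\tilde b_\#&\text{if $a$ is accepting,}\\0&\text{otherwise.}\end{cases}
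\end{equation}
Write $\widehat F$ for the operator of the initial state. In any ring, (\ref{eq:E3}) implies that, for binary words $c$ of \emph{arbitrary} length, $\widehat F\tilde b_{c\#}=\tilde b_{F(c)\#}$ if $F(c)$ is defined and $\widehat F\tilde b_{c\#}=0$ otherwise.

Fix a deterministic machine with one semi-infinite tape which, on input $p$, searches for a pair $(m,w)$ accepted by $U$ with program $p$, then visits more than $m$ cells and halts. Code each cell, together with the state if the head is there, by a block of bits of fixed length, the blank being a block of zeros. We use the following maps $F$.
\begin{itemize}
\item The step map $\tau$ on configurations with a finite tape. It is undefined on ill-formed words, on halted configurations, and when the head would leave the tape.
\item The map $\theta:c\mapsto\#^{|c|}$, defined on halted configurations only.
\item The identity $I$, and the map $c\mapsto0^{|c|}$, whose operator is $Z$.
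\item For $i=0,1,2$, the bijection $T_i:c\mapsto3c+i\bmod2^{|c|}$, least significant bit first.
\end{itemize}
Set $Y_i=\widehat{T_i}+1+\widehat I$. This is a permutation matrix. For $|c\#w|\leq\ell$, let $fv_{c\#w}=v_{\#^{|c|+1}w}$ if the iteration of $\tau$ from $c$ reaches a halted configuration. Let $f$ kill all other basis vectors. Then
\begin{equation}\label{eq:E4}
f=\widehat\theta+f\widehat\tau.
\end{equation}
There are at most $r$ binary words of length at most $\ell$, so all these matrices are computable in time polynomial in $r$. This proves point 1.

\medskip
C. {\em The word $Y_p$.} Read the code of the initial tape on input $p$ as an integer with $O(|p|+1)$ bits. Let $i_0,i_1,\dots$ be its ternary digits and set $Y_p=Y_{i_0}Y_{i_1}\cdots$. Then $Y_pZ$ replaces $c$ by the prefix of length $|c|$ of the code of the initial tape. If $r\leq n$, such a prefix has fewer than $n$ cells, so the machine does not halt on it. This proves 2.i.

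\medskip
D. {\em The element $s$ is nilpotent.} From now on, work in any ring in which $\cE$ and $fY_pZ=0$ hold. Let $c_0,\dots,c_t$ be the halting run on input $p$, on a long enough finite tape, and let $k=|c_0|$. Then
$$0=fY_pZ\,\tilde b_{0^k\#}=f\,\tilde b_{c_0\#}=\dots=f\,\tilde b_{c_t\#}=\tilde b_\#^{\,k+1}.$$
Since $b_\#=b_\#J$, we get $b_\#^{k+2}=0$. By (\ref{eq:E2}), $b_w$ is a left multiple of $b_\#^{|w|}$, and $b_we=s^{\nu(w)}e$. So $b_w=0$ for all long $w$, and $s^je=0$ for all large $j$. Iterating the first identity of (\ref{eq:E2}) writes $1$ as a finite sum of right multiples of elements $s^{\nu(w)}e$. Hence $s^j=0$ for large $j$.

\medskip
E. {\em The element $\rho$ has finite order.} Set $\beta_j=e\rho s^{j-1}e$ for $j\geq1$ and $\gamma_j=e\rho^je$ for $j\geq0$. Let $\beta(z)$ and $\gamma(z)$ be their generating series over the ring $eRe$, where $R$ is the ring in which we work. By D, $\beta$ is a polynomial. From $\rho=s+e\rho$ we get $\rho^j=s^j+\sum_{i=1}^j\rho^{j-i}e\rho s^{i-1}$. As $es=0$, this gives $\gamma=e+\gamma\beta$, so that $\gamma=\sum_k\beta^k$.

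By (\ref{eq:E1}), $s^je=(1+P)s^je$ for odd $j$, and $e\rho(1+P)=0$. So $\beta$ has only terms of odd degree, and the even part of $\gamma(z)$ is $(e+\beta(z)^2)^{-1}$. Also $\gamma_{2j}=e\rho^{2j}De=eD\rho^je=\gamma_j$, so this even part is $\gamma(z^2)=(e+\beta(z^2))^{-1}$. Therefore
$$\beta(z)^2=\beta(z^2).$$
Thus $\beta(z)$ commutes with $\beta(z)^{2^k}=\beta(z^{2^k})$. Taking $2^k>\deg\beta$ and comparing coefficients, we see that the $\beta_j$ commute. The displayed equation then gives $\beta_j^2=\beta_j$. So the $\beta_j$ generate a finite Boolean subring $\mathcal B$ of $eRe$.

The finite set $\sum_js^j\mathcal B$ is stable under left multiplication by the unit $\rho$, since $\rho s^jb=s^{j+1}b+\beta_{j+1}b$ for $b\in\mathcal B$. Hence some $\rho^m$, $m\geq1$, fixes every $s^je$. Finally, $1=e+s\rho^{-1}$ gives $1=\sum_js^je\rho^{-j}$, and so $\rho^m=1$.
\end{proof}

\section{From programs to rigid colourings}\label{s:col}

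\subsection{Admissible moduli}\label{ss:adm}

Call $M$ \emph{admissible} if $M=2^{6r}-1$ with $r\geq5$ odd. The next admissible number is denoted $M^+$. It satisfies $M^+\leq2^{13}M$.

Identify $\Z/M$ with the nonzero vectors of $\F^{6r}$, through the binary expansions of $1,\dots,M$. Multiplication by $64$ rotates the digits by six places. Identify $\F^{6r}$ with $V_r^6$ as follows: for $1\leq i\leq6$, the digit of rank $6j+i-1$ is the coordinate of $v_j$ in the $i$-th summand if $i$ is odd, and of $v_{-j}$ if $i$ is even. Then multiplication by $64$ has matrix $\mathrm{diag}(\rho,\rho^{-1},\rho,\rho^{-1},\rho,\rho^{-1})$.

Let $\cH$ be the family of the elementary $6\times6$ matrices with off-diagonal entry in $\cY\cup\{1\}$, acting on $V_r^6$. Each $h\in\cH$ is thus a permutation of $\Z/M$ with $h^2=1$. The parity and the ordering of residues always refer to the representatives $0,\dots,M-1$.

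\subsection{The colouring}

We use the tableau from the proof of Fagin's theorem (\cite{Fagin}; cf. \cite{Libkin}, \S9.2). The link between periodic colourings and nondeterministic time is studied by Jeandel and Vanier \cite{JV}.

\begin{fact}\label{f:fagin}
Fix $c\geq2$, a finite signature of unary and binary relations, and a deterministic one-tape machine which receives a structure on $\Z/M$ as the list of the atomic types of its $M^2$ pairs. Add the relations $x=0$ and $y=x+1$, and auxiliary relation symbols of arity at most $2c$. There is a universal sentence with $5c$ variables such that a structure has an expansion satisfying it if and only if the machine accepts in fewer than $M^c$ steps. The expansion is then unique.
\end{fact}

Here one auxiliary relation marks $M-1$. The others give the content of each cell at each time, both numbered by $c$-tuples. The sentence prescribes the first row, computes each cell from three cells of the preceding row, and requires the state in the last row to be accepting.

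We denote by $e_1,e_2,\dots$ the standard basis vectors of $\Z^k$.

\begin{proposition}\label{p:col}
There are $d\geq2$, $\varepsilon>0$ and a finite alphabet $\Sigma$ such that the following holds for all large $n$. Let $p$ single out $n$ in time $n^\varepsilon$, with $|p|\leq2\log n$. Let $M$ be the admissible number such that
\begin{equation}\label{eq:M}
63M^{2d}\leq n<63(M^+)^{2d},
\end{equation}
and write $n=qM^{2d}+n_0$ with $0\leq n_0<M^{2d}$. Then there are a colouring $\chi:(\Z/M)^d\to\Sigma$ and natural numbers $c_0,\dots,c_{16d}<2^{|p|+2}$ with these properties.\\
{\bf 1.} For all $i,j$ and $h\in\cH$, the colour $\chi(x)$ determines whether $x_i=0$, whether $x_i$ is odd, whether $x_i=x_j$, whether $x_i=h(x_j)$, and how $x_i$ compares with each of the $2d$ digits of $n_0$ in base $M$.\\
{\bf 2.} View $\chi$ as a colouring of $\Z^d$. Let $\chi':\Z^d\to\Sigma$ be periodic in each coordinate. Suppose that every pattern of $\chi'$ on a translate of $\{0,1\}^d$ occurs in $\chi$, and that $\chi'$ agrees with $\chi$ at $0$ and at the points $c_ke_1$. Then $\chi'=\chi$.
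\end{proposition}

\begin{proof}
A. {\em A class of structures.} Given $d$, consider the structures on some $\Z/M'$ which satisfy the following conditions.
\begin{itemize}
\item $M'$ is admissible.
\item Unary relations $C_0,\dots,C_{16d}$ are singletons $\{c'_k\}$, with $c'_0<\sqrt{M'}$ and $c'_k\neq0$ for $k\geq1$. Let $p'$ be the concatenation of the binary expansions of $c'_1,\dots,c'_{16d}$, each deprived of its leading $1$.
\item A unary relation is the code, under a fixed injective coding of linear length, of a pair $(n',w')$ such that $U$ accepts $(p',n',w')$ within $M'$ steps and (\ref{eq:M}) holds for $n',M'$.
\item The other relations are the graphs of the $h\in\cH$, the set of odd residues, and, for each base $M'$ digit of $n'\bmod M'^{2d}$, the set of residues below it and the set of residues equal to it.
\end{itemize}
By Prop.~\ref{p:ring}, point 1, a one-tape machine decides this class in time $O_d(M'^{\,c-1})$. The exponent $c$ does not depend on $d$, since $d$ only affects the number of relations and some arithmetic on numbers with $O_d(\log M')$ bits. Set $d=6c$ and $\varepsilon=1/(3d)$, and let $\psi$ be the sentence of Fact~\ref{f:fagin}.

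\medskip
B. {\em The marks.} Cut $p$ into $16d$ pieces of length at most $\lceil|p|/(16d)\rceil$. For $k\geq1$, let $c_k$ have binary expansion $1$ followed by the $k$-th piece. These numbers are less than $b=2^{\lceil|p|/(16d)\rceil+1}$. For large $n$ we have $n\leq M^{2d+1}$, hence $b\leq4M^{3/8}<\sqrt M$.

For an admissible $M'<b$, at most $4b/\sqrt{M'}$ numbers in $[0,b)$ have a residue modulo $M'$ which is less than $\sqrt{M'}$. The sum of these bounds is less than $b$. So we can choose $c_0<b$ whose residue modulo every admissible $M'<b$ is at least $\sqrt{M'}$.

Since $n^\varepsilon=o(M)$, these marks and the pair $(n,w)$ accepted by $p$ define a member of the class on $\Z/M$. For large $n$ it expands to a model $\mathfrak A$ of $\psi$. Let $\chi(x)$ be the atomic type of $(x_1,\dots,x_d)$ in $\mathfrak A$. Point 1 is clear.

\medskip
C. {\em Rigidity.} Let $\chi'$ be as in point 2, and say that an atomic formula holds at $x\in\Z^d$ if it belongs to $\chi'(x)$. As the patterns of $\chi'$ occur in $\chi$:
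\begin{enumerate}
\item[a.] the truth of an atom does not depend on the coordinates absent from it;
\item[b.] for $i\neq j$, the atom $x_j=x_i$ holds at $x$ if and only if it holds at $x+e_i+e_j$, if and only if the atom $x_j=x_i+1$ holds at $x+e_j$;
\item[c.] every $\chi'(x)$ respects the equality axioms, the uniqueness of zero and the quantifier-free part of $\psi$.
\end{enumerate}
Since $\chi'(0)=\chi(0)$, a and b show that the atom $x_i=x_j$ holds whenever these two integers are equal. It follows that the truth of an atom depends only on its relation symbol and on the integers substituted in it, not on the variables used. Indeed, as $d=3\cdot2c$, any two choices of variables can be compared, by a and c, with a third choice disjoint from both.

We thus get a structure on $\Z$ in which equality is interpreted by a translation invariant congruence. This is congruence modulo some $M'$, and $M'>0$ by periodicity. By b and c, the quotient $\mathfrak A'$ is a model of $\psi$ on $\Z/M'$ with the usual zero and successor, and $\chi'$ gives its atomic types.

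In $\mathfrak A'$, the relation $C_k$ holds at $c_k\bmod M'$. The choice of $c_0$ forces $M'\geq b$. Then $c'_k=c_k$ for all $k$, so $p'=p$. As $p$ singles out $n$, we get $(n',w')=(n,w)$, and $M'=M$ by (\ref{eq:M}). All the other relations are now determined, so $\mathfrak A'=\mathfrak A$.
\end{proof}

\section{Cardinal representation}\label{s:card}

\begin{theorem}\label{thm:upper}
Let $\varepsilon$ be as in Prop.~\ref{p:col}. For large $n$, the groups $S_n$ and $A_n$ have presentations of length $O(\KU^\varepsilon(n))$ with a bounded number of generators and relators.
\end{theorem}

The proof takes up \S\ref{ss:gamma}--\ref{ss:glue}. It is enough to obtain $S_n$ as a subgroup of bounded index, because of the Reidemeister--Schreier theorem (cf. \cite{GKKL}, Lemma 2.2).

\begin{fact}\label{f:RS}
In passing to a subgroup of index $m$, the number of generators, the number of relators and the length of a presentation need be multiplied by at most $m$.
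\end{fact}

As in \cite{GKKL}, transpositions will be spread by conjugation, and two symmetric groups will be glued at the end. The new difficulty is that the relators may be far too short to mention the size of the set which is permuted. That size has to be deduced.

\subsection{The group $\Gamma$}\label{ss:gamma}

Let $p$ be a shortest program which singles out $n$ in time $n^\varepsilon$. By (\ref{eq:KU}), Prop.~\ref{p:col} applies, and we keep its notation. Observe that $63\leq q<63\cdot2^{26d}$. Set
$$T=(\Z/M)^{2d},\qquad\Omega=T\times\{1,\dots,q\}.$$
The sets $T\times\{i\}$ are the \emph{layers}. A point of $T$ is written $z=(z_1,\dots,z_{2d})$, or $z=(x,y)$ with $x,y\in(\Z/M)^d$. A subset of $T$ is \emph{basic} if it is a Boolean combination of $\Delta=\{x=y\}$ and of the sets $\{\chi(x)=\sigma\}$, $\{\chi(y)=\sigma\}$ for $\sigma\in\Sigma$.

The generators of $\Gamma$ are names for the following permutations of $\Omega$.
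\begin{enumerate}
\item[G1.] For $P$ basic and a transposition $\tau\in S_q$, the permutation $\lambda_P(\tau)$ sends $(z,i)$ to $(z,\tau i)$ if $z\in P$, and fixes the other points.
\item[G2.] The translation $a_k^{(i)}$ adds $1$ to $z_k$, in layer $i$ only.
\item[G3.] For $k\neq l$, the shear $s_{kl}^{(i)}$ adds $z_l$ to $z_k$, in layer $i$ only.
\item[G4.] For $h\in\cH$, the permutation $h^{(i)}$ applies $h$ to $z_1$, in layer $i$ only.
\end{enumerate}
Their number is bounded. When the superscript $(i)$ is omitted, we mean the product over all layers. For $z\in\Z^{2d}$, set $a_z=\prod_k(a_k)^{z_k}$ and $a_z^{(i)}=\prod_k(a_k^{(i)})^{z_k}$.

As relations, we first take \emph{all relations of length at most $\ell_0$ which hold among these permutations}. We call them \emph{short}. Here $\ell_0$ is an absolute constant, large enough to include every relation called short below. Their lengths depend only on $d,q,\Sigma,\cY,\cE$.

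For a set $I$ of layers, let $\Gamma_I$ be generated by the $\lambda_P(\tau)$ with $\tau\in\Sym(I)$ and by the generators G2--G4 with $i\in I$. By short relations, $\Gamma_I$ and $\Gamma_{I'}$ commute if $I\cap I'=\emptyset$.

We add $16d+2$ long relations (R1), (R2), stated below where they are used. They have length $O(|p|+1)$ and hold in $\Sym(\Omega)$. So there is a natural homomorphism $\pi:\Gamma\to\Sym(\Omega)$.

\subsection{Translations have odd order}

The elements $h\in\cH$ give elements $x_{ij}(u)$ of $\Gamma$, for $u\in\cY\cup\{1\}$. By short relations and Lemma~\ref{l:ext}, they extend to a Steinberg family over $\F\langle\cY\rangle$. By short relations again, the identities $\cE$ hold modulo its kernel. If $Y_p=Y_{i_0}Y_{i_1}\cdots$, set $H=\delta_{23}(Y_{i_0})\delta_{23}(Y_{i_1})\cdots$. The first long relation is
\begin{equation}\tag{R1}
[H^{-1}x_{12}(f)H,\ x_{23}(Z)]=1.
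\end{equation}
By Rk.~\ref{rk:St}, its left side is $x_{13}(fY_pZ)$. So it holds in $\Sym(\Omega)$ by Prop.~\ref{p:ring}, point 2.i.

\begin{lemma}\label{l:odd}
There is an odd $m$ such that $(a_k)^m=1$ in $\Gamma$ for all $k$. For $c\in\N$, the short relations make $(a_k)^c$ equal to a word of length $O(\log(c+2))$.
\end{lemma}

\begin{proof}
By (R1) and Prop.~\ref{p:ring}, point 2.ii, $\rho^j=1$ modulo the kernel for some $j\geq1$. By Rk.~\ref{rk:St}, $\delta_{12}(\rho)^j$ commutes with $x_{13}(1),x_{23}(1),x_{31}(1),x_{32}(1)$, hence with $w_{12}(1)$. But $w_{12}(1)$ conjugates $\delta_{12}(\rho)$ to its inverse, by a short relation. So $\delta_{12}(\rho)^{2j}=1$. The same holds for $\delta_{34}(\rho)$ and $\delta_{56}(\rho)$. The product $\mu$ of these three commuting elements thus satisfies $\mu^{2j}=1$.

By \S\ref{ss:adm}, $\mu a_1\mu^{-1}=(a_1)^{64}$ is a short relation. So $(a_1)^m=1$ for $m=64^{2j}-1$. The same relation, with Horner's rule in base $64$ (cf. \cite{GKKL}, (3.3)), gives the word for $(a_1)^c$. Finally, $a_k$ is conjugate to $a_1$ by a bounded product of shears.
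\end{proof}

\subsection{Lamps}

By short relations, each $\lambda_P$ extends to a homomorphism $S_q\to\Gamma$. A \emph{lamp} is a homomorphism of the form $\lambda_P^z:g\mapsto a_z\lambda_P(g)a_z^{-1}$, with $P$ basic and $z\in\Z^{2d}$. It stands for the set $P+z$. Let $\one=\lambda_T$. The following properties come from short relations.
\begin{itemize}
\item Each lamp $\varphi=\lambda_P^z$ has a complement $\neg\varphi=\lambda^z_{T\setminus P}$. Their images commute, and $\varphi(g)\,(\neg\varphi)(g)=\one(g)$. Hence conjugation by $\one(g)$ sends $\varphi(k)$ to $\varphi(gkg^{-1})$.
\item $\varphi(g)\in\Gamma_I$ if $I$ contains the support of $g$, because the translations of the other layers commute with $\lambda_P(g)$. Hence $\varphi(g)$ and $\psi(k)$ commute, for any two lamps, if $g$ and $k$ have disjoint supports.
\end{itemize}
Write $\varphi\perp\psi$ if the images of $\varphi$ and $\psi$ commute, and $\varphi\leq\psi$ if $\varphi\perp\neg\psi$. When $\varphi\leq\psi$, conjugation by $\psi(g)$ sends $\varphi(k)$ to $\varphi(gkg^{-1})$. For basic sets, disjointness implies $\perp$ and inclusion implies $\leq$.

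Let $\Lambda=\mathrm{SL}_6(\F)$ act on the first $63$ layers as on nonzero vectors. This is a simple subgroup of $S_q$, generated by the elementary matrices $E_{ij}$.

\begin{lemma}\label{l:lamps}
Let $\varphi,\psi,\psi'$ be lamps.\\
{\bf 1.} If $\varphi(\Lambda)$ and $\psi(\Lambda)$ commute, then $\varphi\perp\psi$.\\
{\bf 2.} If $\psi'\leq\psi$ and $\psi\perp\varphi$, then $\psi'\perp\varphi$. In particular, $\leq$ is transitive.\\
{\bf 3.} If $\psi\leq\lambda_P$ and $\psi\leq\lambda_Q$, then $\psi\leq\lambda_{P\cap Q}$.
\end{lemma}

\begin{proof}
Let $\tau$ be any transposition, and let $\tau'$ be one with disjoint support.

1. Choose $k\neq1$ in $\Lambda$ fixing both points moved by $\tau$. Then $\varphi(\tau)$ commutes with $\psi(k)$ and with every $(\neg\varphi)(g)=\one(g)\varphi(g)^{-1}$. For $g\in\Lambda$, the latter conjugates $\psi(k)$ to $\psi(gkg^{-1})$. As $\Lambda$ is simple, $\varphi(\tau)$ commutes with $\psi(\Lambda)$. So $\varphi(S_q)$ commutes with $\psi(\Lambda)$, and the argument can be repeated with any $g\in S_q$. Thus $\varphi(\tau)$ commutes with $\psi(A_q)$. It also commutes with $\psi(\tau')$.

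2. $\varphi(\tau)$ commutes with $\psi'(\tau')$ and with every $\psi(g)$, hence with every $\psi'(g\tau'g^{-1})$.

3. We have $\lambda_{P\setminus Q}\leq\neg\lambda_Q$, so $\lambda_{P\setminus Q}\perp\psi$ by point 2. Now $\neg\lambda_{P\cap Q}$ is the product of $\neg\lambda_P$ and $\lambda_{P\setminus Q}$.
\end{proof}

\subsection{Recovering the colouring}

\begin{note}[Intuition]
We want to apply Prop.~\ref{p:col} to the translates of the lamps. The obstacle is that short relations do not obviously make distant translates behave like commuting idempotents. This is the reason for the two coordinates $x,y$. A condition on $x$ commutes with a condition on $y$ however far it is translated, and on the diagonal a condition can be read on either coordinate. The device is akin to oracularization in two-prover proof systems \cite{IKM}.
\end{note}

A family $(\varphi_\iota)$ of lamps is \emph{coherent} if there is a Steinberg family $(\xi_{ij})$ in $\Gamma$, over the free Boolean ring on the indices $\iota$, such that $\xi_{ij}(1)=\one(E_{ij})$ and $\xi_{ij}(\iota)=\varphi_\iota(E_{ij})$.

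A family is coherent as soon as its pairs are. Indeed, Lemma~\ref{l:ext} then applies, and the kernel contains all $\iota^2+\iota$ and $\iota\kappa+\kappa\iota$. Every pair $\lambda_P,\lambda_Q$ is coherent by short relations, and so is every pair $\lambda_P^z,\lambda_Q^z$.

For $\sigma\in\Sigma$ and $u\in\Z^d$, set
$$X_{\sigma,u}=\lambda^{-(u,u)}_{\Delta\cap\{\chi(x)=\sigma\}}.$$
This lamp stands for the condition ``$x=y$ and $\chi(x+u)=\sigma$''. Let $o=X_{\chi(0),0}=\lambda_{\{0\}}$ be the lamp of the origin, and let $o_z=\lambda_{\{0\}}^z$. The remaining long relations are
\begin{equation}\tag{R2}
[o(E_{12}),\ X_{\chi(u),u}(E_{23})]=o(E_{13})\qquad\text{for }u=c_ke_1,\ 0\leq k\leq16d.
\end{equation}
They hold in $\Sym(\Omega)$. By Lemma~\ref{l:odd}, we can write them with length $O(|p|+1)$.

\begin{lemma}\label{l:colour}
For all $u,v\in\Z^d$, we have $o_{(u,v)}\leq\lambda_{\{\chi(x)=\chi(u)\}}$ and $o_{(u,v)}\leq\lambda_{\{\chi(y)=\chi(v)\}}$.
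\end{lemma}

\begin{proof}
A. {\em The family $(X_{\sigma,u})$ is coherent.} By translation, it suffices to consider a pair $X_{\sigma,0},X_{\sigma',u}$. Look at the three lamps
$$\lambda_\Delta,\qquad\lambda_{\{\chi(x)=\sigma\}},\qquad\lambda^{-(u,u)}_{\{\chi(y)=\sigma'\}}=\lambda^{-(0,u)}_{\{\chi(y)=\sigma'\}}.$$
The first is invariant under translation by $(u,u)$, and the second under translation by $(0,u)$. So any two of them form a pair $\lambda_P^z,\lambda_Q^z$, and the triple is coherent. Let $\iota_1,\iota_2,\iota_3$ be its indices. Short relations, translated in the second case, give $X_{\sigma,0}(E_{ij})=\xi_{ij}(\iota_1\iota_2)$ and $X_{\sigma',u}(E_{ij})=\xi_{ij}(\iota_1\iota_3)$. So the pair is coherent.

\medskip
B. Let $R$ be the free Boolean ring on the symbols $X_{\sigma,u}$, modulo the kernel of the resulting Steinberg family. In $R$:
\begin{itemize}
\item $X_{\sigma,u}X_{\sigma',u}=0$ for $\sigma\neq\sigma'$, and $\sum_\sigma X_{\sigma,u}$ does not depend on $u$;
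\item $\prod_{v\in\{0,1\}^d}X_{\sigma_v,u+v}=0$ if the pattern $(\sigma_v)$ does not occur in $\chi$;
\item $X_{\sigma,u+me_k}=X_{\sigma,u}$, by Lemma~\ref{l:odd};
\item $oX_{\chi(u),u}=o$ for $u=c_ke_1$, by (R2).
\end{itemize}
The first two items follow by translation from short relations, since $\xi_{ij}$ of a product is an iterated commutator.

Consider a homomorphism $R\to\F$ which sends $o$ to $1$. For each $u$ it sends exactly one $X_{\sigma,u}$ to $1$. The colouring so defined satisfies the hypotheses of Prop.~\ref{p:col}, point 2, so it is $\chi$. Hence $o(1+X_{\chi(u),u})$ is killed by every homomorphism $R\to\F$. As $R$ is Boolean, this element is $0$.

\medskip
C. Put $\alpha=1+X_{\chi(u),u}$. By (S2), (S3) and $o\alpha=0$, $\xi_{ij}(o)$ commutes with $\xi_{kl}(\alpha)$ for $(k,l)\neq(j,i)$. It then commutes with $\xi_{ji}(\alpha)=[\xi_{jk}(\alpha),\xi_{ki}(\alpha)]$ as well. Since $\xi_{kl}(\alpha)=(\neg X_{\chi(u),u})(E_{kl})$, Lemma~\ref{l:lamps}, point 1, gives $o\leq X_{\chi(u),u}$.

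Translating by $(u,u)$ and using transitivity, we see that $o_{(u,u)}$ is below both $\lambda_{\{\chi(x)=\chi(u)\}}$ and $\lambda_{\{\chi(y)=\chi(u)\}}$. The first of these lamps is invariant under translations of $y$, and the second under translations of $x$. The lemma follows.
\end{proof}

\begin{lemma}\label{l:points}$\ $\\
{\bf 1.} If $z\not\equiv z'\pmod M$, then $o_z\perp o_{z'}$.\\
{\bf 2.} $(a_l^{(i)})^M$ commutes with the image of $o$, for all $l,i$.\\
{\bf 3.} For $P$ basic, $o_z\leq\lambda_P$ if $z\bmod M\in P$, and $o_z\perp\lambda_P$ otherwise.
\end{lemma}

\begin{proof}
By Lemmas~\ref{l:colour} and \ref{l:lamps}, $o_{(u,v)}$ is below the lamp of the basic set $\{\chi(x)=\chi(u),\ \chi(y)=\chi(v)\}$. This set is $\{0\}$ if $(u,v)\equiv0$, and it misses $0$ otherwise. Point 1 follows by translation.

2. Take $k\neq l$ and $z=Me_k$. Then $o_z\leq o$, and $o\leq o_z$ because $o_{-z}\leq o$. So $[o(g),o_z(g')]$ equals both $o_z([g,g'])$ and $o([g,g'])$. Thus $o_z$ and $o$ agree on $A_q$, and $\eta=o_z(\tau)o(\tau)^{-1}$ is the same for all transpositions $\tau$. Taking $\tau=(3\,4)$ shows that $\eta\in\Gamma_{\{3,4\}}$. Taking $\tau=(1\,2)$, $t=o(\tau)$ and $g=a_z^{(1)}a_z^{(2)}$, we get
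$$gtg^{-1}=\eta t.$$
The shear $s_{lk}^{(1)}$ commutes with $t$ and $\eta$, and conjugates $g$ to $g\,(a_l^{(1)})^M$. Conjugating the last equation by it, we find that $(a_l^{(1)})^M$ commutes with $t$. The same argument applies to any ordered pair of layers. And $(a_l^{(i)})^M$ obviously commutes with $o(\tau)$ when $\tau$ fixes $i$.

3. First let $P=\Delta$. As $\lambda_\Delta$ is invariant under diagonal translations, we may assume that $z=(u,0)$. If $u\equiv0$, then $o_z=o\leq\lambda_\Delta$. Otherwise the set $\{\chi(x)=\chi(u),\ y=0\}$ misses $\Delta$, so $o_z\leq\neg\lambda_\Delta$. By Lemma~\ref{l:lamps}, point 3, $o_z$ is therefore below the lamp of the smallest basic set which contains $z\bmod M$. Conclude by Lemma~\ref{l:lamps}, point 2.
\end{proof}

\subsection{A symmetric subgroup of bounded index}

For points $\omega=(z,i)$ and $\omega'=(z',j)$ of $\Omega$ in distinct layers, let $t(\omega,\omega')$ be the conjugate of $o((i\,j))$ by $a_z^{(i)}a_{z'}^{(j)}$. This is well defined by Lemma~\ref{l:points}, point 2. Let $N$ be the subgroup generated by these elements.

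\begin{lemma}\label{l:N}
$\pi$ maps $N$ isomorphically onto $\Sym(\Omega)$.
\end{lemma}

\begin{proof}
For three points in distinct layers, the three elements $t$ satisfy the relations of the transpositions of $S_3$, since translations conjugate them simultaneously into $o(S_q)$.

The elements $t$ of two disjoint pairs commute. This is clear if the pairs have no layer in common. If they have exactly one layer $i$ in common, translations of their other layers conjugate them to $o_z((i\,j))$ and $o_{z'}((i\,k))$ with $z\not\equiv z'$, and Lemma~\ref{l:points} applies. If they have two layers in common, write $t(\omega,\omega')=t(\omega,\omega'')t(\omega'',\omega')t(\omega,\omega'')$ with $\omega''$ in a third layer, and use the previous case.

Enumerate $\Omega$ as $\omega_1,\omega_2,\dots$, going cyclically through the layers. The $t(\omega_a,\omega_{a+1})$ satisfy the Coxeter relations of $\Sym(\Omega)$, and $\pi$ maps them to the Coxeter generators. They generate $N$, by induction on $b-a$: if $b-a\geq2$ and $\omega_a,\omega_b$ are in distinct layers, one of $\omega_{a+1},\omega_{a+2}$ lies strictly between them and in a third layer.
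\end{proof}

From now on we identify $N$ with $\Sym(\Omega)$. Let $\Gamma_0$ be the subgroup of $\Gamma$ generated by G1--G3. It contains $N$.

\begin{lemma}\label{l:G0}
$N$ is normal in $\Gamma_0$ and contains $\one(S_q)$. The quotient $\Gamma_0/N$ is abelian.
\end{lemma}

\begin{proof}
Translations and shears permute the $t(\omega,\omega')$, by short relations. Consider $\lambda=\lambda_P(\tau)$. The group $N$ is generated by the $t((z,k),(z',l))$ such that $\tau$ fixes $l$. Translations of layer $l$ commute with $\lambda$, so it is enough to consider $t((z,k),(z,l))=o_z((k\,l))$. By Lemma~\ref{l:points}, point 3, $\lambda$ normalizes $o_z(S_q)\subseteq N$. So $N$ is normal in $\Gamma_0$.

Fix $\tau$. Let $Z_k=\{z_1=\dots=z_k=0\}$ and $\kappa_k=\lambda_{Z_k}(\tau)$. We show by descending induction that $\kappa_k\in N$. This is true for $\kappa_{2d}=o(\tau)$. Suppose $\kappa_k\in N$. Let $P=\{z\in Z_{k-1}:z_k\text{ odd}\}$, a basic set, and let $\lambda=\lambda_P(\tau)$. As $M$ is odd, $Z_{k-1}$ is the disjoint union of $Z_k$, $P$ and $P+e_k$. This gives the short relations
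$$a_k\lambda a_k^{-1}=\lambda\kappa_{k-1}\kappa_k,\qquad[a_k,\kappa_{k-1}]=1.$$
Take the odd $m$ of Lemma~\ref{l:odd}. Modulo $N$, we get $\lambda=(a_k)^m\lambda(a_k)^{-m}\equiv\lambda\kappa_{k-1}^m=\lambda\kappa_{k-1}$. So $\kappa_{k-1}\in N$.

Thus $\one(\tau)=\kappa_0\in N$. Each generator involves at most two layers, and conjugation by $\one(S_q)$ moves it to any other layers. So any two generators commute modulo $N$.
\end{proof}

It remains to deal with the generators G4, which were needed for Lemma~\ref{l:odd}.

\begin{lemma}\label{l:G}
$\Gamma=N\times\ker\pi$, and $\ker\pi$ is an elementary abelian $2$-group of bounded order. The subgroup $\Gamma_{\{3,4\}}$ maps onto $\Gamma/N$.
\end{lemma}

\begin{proof}
A. Fix $h\in\cH$, acting on all layers, and let $S=\{g\in\Gamma_0:hgh^{-1}\in\Gamma_0\}$. This subgroup contains the $a_k^{(i)}$ with $k\neq1$ and the image of $\lambda_{\{z_2=\dots=z_{2d}=0\}}$, which commute with $h$. It contains the image of $\lambda_{\{z_1=z_2\}}$, which $h$ conjugates to the lamp of the basic set $\{z_1=h(z_2)\}$.

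For $\xi\in\Z/M$, let $\Omega_\xi$ be the part of $\Omega$ where $z_1=\xi$. The commutators of $\lambda_{\{z_1=z_2\}}(S_q)$ with $\lambda^{\xi e_2}_{\{z_2=\dots=z_{2d}=0\}}(S_q)$ belong to $S$, and to $N$ by Lemma~\ref{l:G0}. They generate the even permutations of the $q$ points above $(\xi,\xi,0,\dots,0)$. Conjugating by the $a_k^{(i)}$, $k\neq1$, we get all $3$-cycles of $\Omega_\xi$ whose points lie in distinct layers. Hence $S\cap N$ contains $\Alt(\Omega_\xi)$ for every $\xi$.

The shear $s=s_{21}^{(1)}$ is a commutator of shears, so it lies in $N$. As a permutation it has odd order and preserves each $\Omega_\xi$. So $s\in S$, that is, $\hat s=hsh^{-1}\in\Gamma_0$.

\medskip
B. In layer $1$, $\hat s$ sends $(z_1,z_2)$ to $(z_1,z_2+h(z_1))$. Let $\varrho$ be a product of three shears or inverse shears which sends $(z_1,z_2)$ to $(z_2,-z_1)$ in layer $1$. Set $W=\hat s\varrho\hat s\in\Gamma_0$. Since $h^2=1$, $W$ acts by
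$$(\xi,0)\mapsto(\xi,h\xi)\mapsto(h\xi,-\xi)\mapsto(h\xi,0).$$
So $W^{-1}h^{(1)}$ fixes every point of $\Omega$ with $z_2=0$. The elements
$$t=o((1\,3)),\qquad g=[a_1^{(1)},\lambda_{\{z_2=0\}}((1\,2))]$$
move only such points. By short relations, $h^{(1)}$ therefore conjugates $t$ and $g$ as $W$ does. It sends $t$ into $N$ and $g$ into $\Gamma_0$.

Now $g$ adds $1$ to $z_1$ on the part $z_2=0$ of layer $1$, and it fixes layer $3$. So every $t((z,1),(z',3))$ is the conjugate of $t$ by the product of a power of $g$ and of translations which commute with $h^{(1)}$. (Both elements lie in $N$ and have the same image.) Hence $h^{(1)}$ conjugates it into $N$. The $t(\omega,\omega')$ which avoid layer $1$ commute with $h^{(1)}$. Together these elements generate $N$, so $h^{(1)}$ normalizes $N$. So do its conjugates $h^{(i)}$ under $\one(S_q)$.

\medskip
C. Thus $N$ is normal in $\Gamma$, and $\Gamma=N\times\ker\pi$ by Lemma~\ref{l:N}. As in Lemma~\ref{l:G0}, $\Gamma/N$ is abelian and is the image of $\Gamma_{\{3,4\}}$. The generators G2 and G3 are commutators, and the generators G1 and G4 have square $1$. Their number is bounded.
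\end{proof}

\subsection{The remaining points}\label{ss:glue}

{\em End of the proof of Thm.~\ref{thm:upper}.} If $n_0=0$, set $\Gamma^+=\Gamma$ and $N^+=N$. Suppose $n_0>0$. Let $X$ be the set of those $z\in T$ which are the base $M$ expansion of a number less than $n_0$. It is basic by Prop.~\ref{p:col}, and $|X|=n_0$. Set $X_i=X\times\{i\}$ and $\alpha=\lambda_X((1\,2))$. Let $X'$ be a new copy of $X$, so that $\Omega^+=\Omega\sqcup X'$ has $n$ points.

Form $\Gamma^+$ by adding to $\Gamma$ a generator $\zeta$, which stands for the exchange of $X_1$ and $X'$. The new relations are $\zeta^2=(\zeta\alpha)^3=1$, and $[\zeta,\gamma]=1$ for every generator $\gamma$ of $\Gamma$ which fixes $X_1$ pointwise. Then $\pi$ extends to $\Gamma^+\to\Sym(\Omega^+)$.

\medskip
A. {\em $\zeta$ centralizes the subgroup $\Sym(\Omega\setminus X_1)$ of $N$.} Indeed, this subgroup is generated by the $t(\omega,\omega')$ which avoid layer $1$ and by their conjugates under $\lambda_{T\setminus X}((1\,2))$. All of them are products of generators which fix $X_1$ pointwise.

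\medskip
B. Choose distinct $\omega,\omega'$ in layer $3$, and consider the subgroups $A=\Sym(X_1\cup\{\omega\})$ and $A'=\Sym(X_1\cup\{\omega'\})$ of $N$. {\em We claim that $A$ commutes with $\zeta A'\zeta$.}

The group $\alpha A\alpha=\Sym(X_2\cup\{\omega\})$ commutes with $\zeta$ and with $A'$, hence with $\zeta A'\zeta$. So it suffices to see that $\alpha$ centralizes $\zeta A'\zeta$. If $g\in A'$, then $\alpha g\alpha$ commutes with $\zeta$ by point A. As $\alpha\zeta=\zeta\alpha\zeta\alpha$,
$$\alpha\zeta g\zeta\alpha=\zeta\alpha\zeta(\alpha g\alpha)\zeta\alpha\zeta=\zeta\alpha(\alpha g\alpha)\alpha\zeta=\zeta g\zeta.$$

C. List $\Omega^+$ in this order: first $X_1$, then $\Omega\setminus X_1$ starting with $\omega$ and ending with $\omega'$, then $X'$. The transposition of two consecutive points is represented in $N$ or in $\zeta N\zeta$. When both choices are possible they agree, by point A. Each Coxeter relation between these elements holds in $N$, or in $\zeta N\zeta$, or by point B. So $\pi$ maps $N^+=\langle N,\zeta N\zeta\rangle$ isomorphically onto $\Sym(\Omega^+)\cong S_n$.

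\medskip
D. Let $Q$ be the kernel of $\pi$ in $\Gamma$. By Lemma~\ref{l:G}, each element of $Q$ is the product of an element of $\Gamma_{\{3,4\}}$ and of an element of $N$ supported by layers $3$ and $4$. So the image of $Q$ in $\Gamma^+$ commutes with $\zeta$ as well as with $N$. Hence $N^+$ is normal in $\Gamma^+$, with index at most $2|Q|$.

The presentation of $\Gamma^+$ has boundedly many generators and relators, and length $O(|p|+1)$. Apply Fact~\ref{f:RS} to $N^+$ and to its subgroup of index $2$.\hfill$\Box$

\subsection{The lower bound}

\begin{theorem}\label{thm:lower}
There is a constant $C$ such that $\KU^C\leqm\Lalt\leqm\Lcard$.
\end{theorem}

\begin{proof}
The second inequality is given by Fact~\ref{f:RS}. For the first, take a presentation of $A_n$ of least size, with $n\geq7$. This size is at most polynomial in $n$.

A transitive tuple of permutations of $\{1,\dots,m\}$ can be relabelled by breadth-first search from any of the $m$ points. Call the tuple \emph{canonical} if it equals the lexicographically least of these relabellings. Each conjugacy class of transitive tuples contains exactly one canonical tuple.

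Our program contains the presentation. It accepts $(m,w)$ if $m\geq7$ and $w$ is the code of a canonical tuple which satisfies the relators and generates a group of order $m!/2$. This is tested in polynomial time \cite{FHL}. Such a tuple defines an epimorphism $A_n\to A_m$, so $m=n$. Two such tuples differ by an automorphism of $A_n$, that is, by conjugation in $S_n$. So exactly one pair is accepted.
\end{proof}

\section{Index and Church representations}\label{s:other}

\subsection{Index representation}

\begin{theorem}\label{thm:index}
$\Lidx\leqm\KU^\varepsilon$, with boundedly many generators and relators. For a large enough constant $C$, $\KU^C\leqm\Lidx+\log\log$.
\end{theorem}

\begin{proof}
In the group $\Gamma^+$ of \S\ref{ss:glue}, let $G$ be the subgroup generated by those generators which fix the point $\omega_0=(0,q)$. It contains the $t(\omega,\omega')$ which avoid layer $q$, the element $\lambda_{T\setminus\{0\}}((2\,q))$, and $\zeta$ if $n_0>0$. So it contains the stabilizer of $\omega_0$ in $N^+$, and $G\cap N^+$ is exactly this stabilizer. Also $G$ maps onto $\Gamma^+/N^+$, by Lemma~\ref{l:G}. Hence $G$ has index $n$.

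Conversely, consider a description of least size of a subgroup $G$ of index $n$. Its size is $O(n)$, as witnessed by $n\Z\subseteq\Z$. Give it to a program together with $k=\lfloor\log n\rfloor$. The program accepts $(m,w)$ if $m\geq2^k$ and $w$ codes a transitive action on $\{1,\dots,m\}$, labelled by breadth-first search from $1$, in which $G$ fixes $1$. Then $m$ divides $n$ and $m>n/2$, so $m=n$ and the stabilizer of $1$ is $G$. This determines $w$, and the test takes polynomial time.
\end{proof}

\subsection{Church representation}

\begin{theorem}\label{thm:church}
$\Lch\eqm K$.
\end{theorem}

\begin{proof}
Given the presentation and $u,v$, one finds $n$ by enumerating consequences of the relators. So $K\leqm\Lch$.

Conversely, let $\phi$ be the partial recursive function which defines $K$. In the free group on $u,a,b,c$, set $c_p=p(a,b)\,c\,p(a,b)^{-1}$, where $p(a,b)$ is the binary word $p$ written with the letters $a,b$. The $c_p$, for $p$ in the domain of $\phi$, form a free family. So do the $u^{\phi(p)}c_p$, as one sees by killing $u$. Hence the relations $tc_pt^{-1}=u^{\phi(p)}c_p$ define an HNN extension, in which $u$ has infinite order. This group is finitely generated and recursively presented. By Higman's theorem \cite{Higman}, it embeds in a finitely presented group. In this fixed group, $[t,c_p]=u^{\phi(p)}$ is a word of length $O(|p|+1)$.
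\end{proof}

\subsection{The hierarchy and the busy beaver}

\noindent{\em Proof of Thm.~\ref{thm:B}.} By Thm.~\ref{thm:A} and (\ref{eq:KU}), $\Lcard$ and $\Lidx$ are $O(\log n)$. They are $O(\log j)$ at $n=2^j$. Coset enumeration shows that $K\leqm\Lcard$ and $K\leqm\Lidx$.

For strictness, take $C$ to be an integer and fix $k$. For each $p$ with $|p|<k$, discard the least $m\in[2^k,2^{k+1})$, if any, such that $U$ accepts some $(p,m,w)$ within $2^{C(k+1)}$ steps. Fewer than $2^k$ numbers are discarded. Let $n_k$ be the least remaining one. Then $\KU^C(n_k)\geq k$, so $\Lcard(n_k)$ and $\Lidx(n_k)$ are at least proportional to $k$. But $n_k$ is computable from $k$, so $\Lch(n_k)=O(\log k)$.\hfill$\Box$

\medskip
\noindent{\em Proof of Thm.~\ref{thm:C}.} Let $p$, of length at most $k$, print $B(k)$ in $t$ steps, and set $n=2^{t+B(k)}$. A program of length $k+O(1)$ runs $p$ and accepts only the pair formed by $n$ and the empty word. It does so in time polynomial in $\log n$, hence in time $n^\varepsilon$ if $k$ is large. Thm.~\ref{thm:upper} gives point 1. Point 2 holds because coset enumeration computes the order of a finite group from any of its presentations.\hfill$\Box$

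\section{Conclusion}

When finite presentations serve as programs, the three semantics of \cite{FG} are again described by machine complexities. Iteration gives $K$. Cardinals and indexes give time bounded complexities, because a finite group action can be exhibited and checked. Thm.~\ref{thm:upper} shows that, up to a polynomial change of the time limit, this is the only obstacle to short presentations of $S_n$ and $A_n$.

Three limits of the result should be kept in mind. Our estimates hold up to constant factors, which are very large, whereas those of \cite{FG} hold up to additive constants. We have not closed the gap between the exponents $\varepsilon$ and $C$. And we do not know whether the term $\log\log n$ in the lower bound for indexes is needed.

\end{document}
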